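# Simple integer recourse models: short proofs of the convexity characterization and the error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the main results of Klein Haneveld, Stougie and van der Vlerk on simple integer recourse with a fixed technology matrix and a right-hand side with finite mean.

First, the one-dimensional objective function is convex for all nonnegative recourse costs if and only if the right-hand side distribution is a mixture of uniform distributions on unit intervals. No density is assumed. For a single pair of positive costs this condition need not be necessary, and we supply the exact condition.

Second, for densities of bounded variation, we bound the error of the convex α-approximations by writing it as an average of increments of the density. This gives the sharp constant known from later work, which is half the original one. The representation of the approximations as continuous simple recourse models is also proved directly.

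## 1 Introduction

A two-stage stochastic program with simple integer recourse and a deterministic technology matrix $T$ has the form
$$\inf\{cx+\mathcal Q(x): Ax=b,\ x\in\mathbb R^n_+\},\qquad \mathcal Q(x)=\sum_{i=1}^m Q_i(T_ix).$$
Here $T_i$ is the $i$th row of $T$, and each $Q_i$ is a function of the type
$$Q(z)=q^+g(z)+q^-h(z),\qquad g(z)=\mathbb E\lceil \xi-z\rceil^+,\qquad h(z)=\mathbb E\lfloor \xi-z\rfloor^-,$$
where $s^\pm=\max\{0,\pm s\}$. Throughout, the random variable $\xi$ has finite mean, $q^+,q^-\ge0$, and $q:=q^++q^->0$.

The study of this model goes back to Louveaux and van der Vlerk [6]. Because of the rounding, $Q$ is usually not convex. The main result of Klein Haneveld, Stougie and van der Vlerk [3] has two parts, and we prove both.

* **Characterization** [3, Theorem 3.1]. Within a class of densities of bounded variation, $g$ and $h$ are convex exactly when the density is $G(s+1)-G(s)$ for a cumulative distribution function (cdf) $G$ with finite mean.
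* **Approximation** [3, Theorems 6.1, 6.3 and 8.1]. Interpolating the cdf of $\xi$ linearly on $\alpha+\mathbb Z$ gives a convex function $Q_\alpha$, which is a continuous simple recourse function plus a constant. For a density $f$ in the same class, with total variation $|\Delta|f$, the error is at most $q|\Delta|f/4$.

In [3] both parts rest on estimates that compare a series with an integral (Lemmas 2.4 and 2.5 there). The characterization also uses termwise differentiation, a study of the asymptotes of $Q$, and several dominated convergence arguments. We need none of these steps. We differentiate $g$ only when it is assumed convex, and then the single equation (3) below identifies the distribution. The error bound follows from the single identity (6).

The closest later work is the following. Romeijnders, van der Vlerk and Klein Haneveld [8, 9] improved the constant $1/4$ to $1/8$, in the wider setting of totally unimodular recourse, by a worst-case analysis over densities. Kryeziu [4] obtains total variation bounds for general approximation residuals by integrating a primitive of the residual against the derivative measure of the density. Our proof exploits the same cancellation, but needs no reduction to extremal densities, no derivative measure and no integration by parts. Van Beesten, Romeijnders and Morton [1] observe that averaging the distribution over a unit interval amounts to averaging the value function, which then becomes convex. This is our argument for the sufficiency half of the characterization. The idea of reading a cdf from the right derivative of a convex function comes from [2].

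Three assertions that accompany the theorems in [3] need qualification.

1. The class of densities in the characterization is defined there by a formula expressing convexity of both $g$ and $h$, and we prove the theorem for that definition. The text also identifies this with convexity of $Q$. For one fixed pair of positive costs the identification can fail (Example 4.1), and Theorem 4.1 gives the correct condition.
2. The distribution-free error bound $1$ must be scaled by the costs (Lemma 5.1).
3. The optimality of combining two α-approximations holds for the majorant used in [3], but not for the true worst-case error (Section 6.2).

Section 2 contains the elementary formulas that we use. The two main proofs are those of Theorems 3.1 and 6.1, and they are independent of each other. Section 4 treats the continuous recourse representation, Section 5 introduces the approximations, and Section 7 returns to $\mathcal Q$.

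## 2 Preliminaries

Let $F$ be the cdf of $\xi$. Summing the tail probabilities of a nonnegative integer random variable gives the formulas of [6],
$$g(z)=\sum_{k\ge0}\Pr\{\xi>z+k\},\qquad h(z)=\sum_{k\ge0}\Pr\{\xi<z-k\}.\tag{1}$$
Both are finite because $\mathbb E|\xi|<\infty$.

We write $\sim$ for equality in distribution. In an expression $\eta-U$, the variable $U$ is always uniform on $(0,1)$ and independent of $\eta$. If $\eta$ has cdf $G$, conditioning on $U$ gives
$$\Pr\{\eta-U\le z\}=\int_z^{z+1}G(s)\,ds,\tag{2}$$
so $\eta-U$ has density $G(s+1)-G(s)$.

The next lemma says that randomized rounding is unbiased, a fact familiar from dithered quantization [5].

**Lemma 2.1** *If $\varphi$ is affine on every interval $[k,k+1]$, $k\in\mathbb Z$, then $\mathbb E\,\varphi(\lceil s-U\rceil)=\varphi(s)$ for all $s\in\mathbb R$.*

PROOF. Write $s=k+t$ with $0\le t<1$. Then $\lceil s-U\rceil$ equals $k+1$ with probability $t$, and $k$ otherwise. ∎

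We also use the textbook fact that a finite convex function on $\mathbb R$ has a nondecreasing, right-continuous right derivative, of which it is an indefinite integral [7, Section 24].

## 3 Characterization of convexity

**Theorem 3.1** *For any random variable $\xi$ with finite mean, the following are equivalent.*

*(a) $g$ is convex.*

*(b) $h$ is convex.*

*(c) $\xi\sim\eta-U$ for some $\eta$ with finite mean. That is, $\xi$ has density $G(s+1)-G(s)$ for a cdf $G$ with finite mean.*

*Consequently, $Q$ is convex for all choices of $q^+,q^-$ if and only if (c) holds.*

PROOF. Assume (a). Then $G:=1+g'_+$ is nondecreasing and right-continuous, and (1) gives
$$F(z)=1+g(z+1)-g(z)=\int_z^{z+1}G(s)\,ds.\tag{3}$$
Hence $F(z-1)\le G(z)\le F(z)$, so $G$ is a cdf. If $\eta$ has this cdf, then (2) and (3) show that $\xi\sim\eta-U$. In particular $\mathbb E|\eta|\le\mathbb E|\xi|+1$. This proves (c).

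Assume (b). The function $z\mapsto h(-z)$ is the function $g$ belonging to $-\xi$, so $-\xi\sim\eta-U$ for some $\eta$ with finite mean. Thus $\xi\sim(1-\eta)-(1-U)$, which gives (c).

Assume (c). Since $\lfloor s-U\rfloor=\lceil s-U\rceil-1$ almost surely, conditioning on $\eta$ and applying Lemma 2.1 yields
$$g(z)=\mathbb E(\eta-z)^+,\qquad h(z)=\mathbb E(\eta-1-z)^-.$$
Both functions are convex. ∎

We now translate this into the notation of [3]. The class $\mathcal F$ consists of the densities with finite mean that are positive multiples of some $f_1-f_2$, where $f_1\ge f_2$ are nondecreasing with limits $0$ and $1$, and $\int_{-\infty}^0f_1+\int_0^\infty(1-f_2)<\infty$. All such densities have bounded variation. The class $\mathcal C_+$ consists of the right-continuous $f\in\mathcal F$ for which $\sum_{k\ge0}f(z+k)$ is nonincreasing and $\sum_{k\ge0}f(z-k)$ is nondecreasing. Finally, $\mathcal C_0$ is the set of functions $G(s+1)-G(s)$ in (c).

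**Corollary 3.1** ([3, Theorem 3.1]) $\mathcal C_+=\mathcal C_0$.

PROOF. Let $f\in\mathcal C_+$. By (1), $g(z)=\int_z^\infty\sum_{k\ge0}f(s+k)\,ds$, which is convex. So $f(s)=G(s+1)-G(s)$ almost everywhere, and everywhere by right-continuity. Conversely, for $f\in\mathcal C_0$ the two series telescope to $1-G(z)$ and $G(z+1)$, and the choice $f_1=G(\cdot+1)$, $f_2=G$ shows that $f\in\mathcal F$. ∎

## 4 Representation by continuous simple recourse

The same argument handles a fixed pair of costs. Let
$$v(s)=q^+\lceil s\rceil^++q^-\lfloor s\rfloor^-,\qquad \ell(s)=q^+s^++q^-s^-=q\,s^+-q^-s$$
be the integer and the continuous second-stage value functions, so that $Q(z)=\mathbb E\,v(\xi-z)$. As in [3, Corollary 7.2], we use an independent variable $B\in\{0,1\}$ with $\Pr\{B=1\}=q^-/q$.

**Theorem 4.1** *Fix $q^+,q^-$, and let $\xi$ have finite mean. Then $Q$ is convex if and only if $\xi-B\sim\psi-U$ for some $\psi$ with finite mean. In that case*
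$$Q(z)=\mathbb E\,\ell(\psi-z)+\frac{q^+q^-}{q},\qquad z\in\mathbb R.\tag{4}$$
*In particular, if $\xi\sim\eta-U$, then (4) holds with $\psi=\eta-B$.*

The last sentence is [3, Theorem 4.1].

PROOF. Suppose $\xi-B\sim\psi-U$. Then $\xi$ has no atoms. For $s\notin\mathbb Z$ we have $\lfloor s\rfloor^-=\lceil s-1\rceil^+-\lceil s-1\rceil$, and therefore
$$v(s)=q\,\mathbb E\lceil s-B\rceil^+-q^-(\lceil s\rceil-1)=\mathbb E\,\ell(\lceil s-B\rceil)+\frac{q^+q^-}{q}.$$
Put $s=\xi-z$, take expectations, and replace $\xi-B$ by $\psi-U$. Lemma 2.1 gives (4), so $Q$ is convex.

Conversely, let $Q$ be convex and put $W=(q^++Q'_+)/q$. By (1),
$$H(z):=\int_z^{z+1}W(s)\,ds=\frac{q^+}{q}\Pr\{\xi\le z\}+\frac{q^-}{q}\Pr\{\xi<z+1\}.$$
Since $H$ is continuous and both terms on the right are nondecreasing, $\xi$ has no atoms. Thus $H$ is the cdf of $\xi-B$. As before, $H(z-1)\le W(z)\le H(z)$ shows that $W$ is the cdf of some $\psi$. By (2), $\xi-B\sim\psi-U$, and hence $\psi$ has finite mean. ∎

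**Example 4.1** Take $q^+=q^-=1$. Let the density of $\xi$ take the values $\frac13(1,2,0,0,2,1)$ on the six consecutive half-unit intervals of $[0,3)$. This density lies in $\mathcal F$. By (1), $g$ and $h$ are affine between consecutive points of $\frac12\mathbb Z$, and by symmetry $h(z)=g(3-z)$. We find

| $z$ | $0$ | $1/2$ | $1$ | $3/2$ | $2$ | $5/2$ | $3$ |
|---|---|---|---|---|---|---|---|
| $6g(z)$ | 12 | 9 | 6 | 4 | 3 | 1 | 0 |
| $6Q(z)$ | 12 | 10 | 9 | 8 | 9 | 10 | 12 |

The slope of $Q$ is $-1$ for $z<0$ and $1$ for $z>3$. So $Q$ is convex. However, $2g(2)>g(3/2)+g(5/2)$, so $g$ is not convex and condition (c) of Theorem 3.1 fails.

## 5 Construction of α-approximations

For $\alpha\in[0,1)$, let $\lceil s\rceil_\alpha=\lceil s-\alpha\rceil+\alpha$ and $\lfloor s\rfloor_\alpha=\lfloor s-\alpha\rfloor+\alpha$.

**Definition 5.1** The α-approximation of $\xi$ is $\xi_\alpha=\lceil\xi\rceil_\alpha-U$. We write $F_\alpha,g_\alpha,h_\alpha,Q_\alpha$ for the functions obtained on replacing $\xi$ by $\xi_\alpha$.

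For each $a\in\alpha+\mathbb Z$, this operation spreads the mass of $(a,a+1]$ uniformly over that interval. So $F_\alpha$ is the linear interpolant of $F$ on $\alpha+\mathbb Z$, in agreement with [3, Definition 5.1].

**Lemma 5.1** *Let $\xi$ have finite mean.*

*(a) $Q_\alpha$ is convex and has the representation (4) with $\psi=\lceil\xi\rceil_\alpha-B$.*

*(b) If $F$ is continuous, then $Q_\alpha$ is the linear interpolant of $Q$ on $\alpha+\mathbb Z$.*

*(c) $\|Q_\alpha-Q\|_\infty\le\max\{q^+,q^-\}$.*

PROOF. Part (a) is Theorem 4.1 for $\xi_\alpha$. Part (b) holds term by term in (1). For (c), note that $|\xi_\alpha-\xi|<1$. If $s$ increases by less than $1$, then $\lceil s\rceil^+$ rises by $0$ or $1$ and $\lfloor s\rfloor^-$ falls by $0$ or $1$. So $v(s)$ changes by at most $\max\{q^+,q^-\}$. ∎

In [3, Theorem 6.3] the bound in (c) is printed as $1$. That requires normalized costs, since the error is positively homogeneous in $(q^+,q^-)$.

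## 6 Error analysis of α-approximations

### 6.1 The error bound

**Theorem 6.1** *Let $\xi$ have finite mean and a density $f$ of bounded variation. For $z\in\mathbb R$ and $\alpha\in[0,1)$, put $t=z-\lfloor z\rfloor_\alpha$. Then*
$$|Q_\alpha(z)-Q(z)|\le q\,t(1-t)\frac{|\Delta|f}{2}\le q\,\frac{|\Delta|f}{8}.\tag{5}$$

PROOF. Let $a=\lfloor z\rfloor_\alpha$. Since $F_\alpha$ interpolates $F$ linearly, for every $k\in\mathbb Z$ we have
$$\begin{aligned}
e_k:=F(z+k)-F_\alpha(z+k)&=(1-t)\int_a^z f(u+k)\,du-t\int_z^{a+1}f(w+k)\,dw\\
&=\int_a^z\!\!\int_z^{a+1}\big(f(u+k)-f(w+k)\big)\,dw\,du.
\end{aligned}\tag{6}$$
For fixed $u$ and $w$, the intervals $[u+k,w+k]$ have disjoint interiors. So the sum of the integrands over any finite set of indices $k$ is at most the total decrease of $f$, and at least minus its total increase. The total decrease and the total increase both equal $|\Delta|f/2$, because an integrable function of bounded variation tends to $0$ at $\pm\infty$.

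The domain of integration has area $t(1-t)$. Hence every such finite sum of the $e_k$ has absolute value at most $t(1-t)|\Delta|f/2$. By (1),
$$g_\alpha(z)-g(z)=\sum_{k\ge0}e_k,\qquad h_\alpha(z)-h(z)=-\sum_{k\le0}e_k,$$
and (5) follows. ∎

Since $t(1-t)\le\min\{t,1-t\}$, this contains the pointwise and uniform total variation bounds of [3, Theorems 6.1 and 6.3]. For a unimodal density with mode $\nu$ we have $|\Delta|f=2f(\nu)$, so the error is at most $qf(\nu)/4$.

**Remark 6.1** The first inequality in (5) is attained. Let $\xi$ be uniform on $(z-1,z+1)$, so that $|\Delta|f=1$. Then (6) gives $e_{\pm1}=\pm t(1-t)/2$, and $e_k=0$ for all other $k$. Equality therefore holds at $z$ for all $\alpha$ simultaneously, with $Q_\alpha(z)\ge Q(z)$.

**Remark 6.2** The refinement of [8] for $V:=|\Delta|f\ge4$ also follows. By the first line of (6), the sums of the $e_k$ are bounded in absolute value by $\tau=\max\{t,1-t\}$. Either $\tau\le1-2/V$, or $\tau>1-2/V\ge1/2$ and then $\tau(1-\tau)V/2\le1-2/V$. Hence $\|Q_\alpha-Q\|_\infty\le q(1-2/V)$.

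### 6.2 Mixtures of α-approximations

For a probability distribution $\Phi$ on $[0,1)$, put $Q_\Phi=\int Q_\alpha\,d\Phi(\alpha)$. Lemma 5.1(a) carries over to $Q_\Phi$ if $\alpha$ is drawn independently from $\Phi$. Let $\rho$ be the 1-periodic function with $\rho(t)=t(1-t)$ on $[0,1]$.

**Corollary 6.1** *The smallest constant $c(\Phi)$ such that $\|Q_\Phi-Q\|_\infty\le c(\Phi)\,q\,|\Delta|f$ for all densities $f$ with finite mean and bounded variation is*
$$c(\Phi)=\frac12\sup_z\int\rho(z-\alpha)\,d\Phi(\alpha).$$
*It equals $1/8$ for a point mass, and $3/32$ for equal masses at two points at distance $1/2$. Its minimum is $1/12$, attained by the uniform distribution.*

PROOF. Integrating (5) gives the bound, and Remark 6.1 shows that no smaller constant works. The first value is $\frac12\max\rho$. The second follows from
$$\rho(t)+\rho(t+\tfrac12)=\tfrac38-2(t-\tfrac14)^2,\qquad 0\le t\le\tfrac12.$$
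Finally, $z\mapsto\int\rho(z-\alpha)\,d\Phi(\alpha)$ has average $1/6$ over a period, and it is constant when $\Phi$ is uniform. ∎

**Remark 6.3** In [3] the role of $\rho(s)$ is played by the larger function $d(s)=\operatorname{dist}(s,\mathbb Z)$. As observed there, $d(s)+d(s+\frac12)=\frac12$. Thus $\sup_z\int d(z-\alpha)\,d\Phi(\alpha)\ge\frac14$, with equality for the two-point distribution above. This is the optimality statement [3, Theorem 6.2]. Corollary 6.1 shows that it does not extend to the error itself.

## 7 The expected value function in several dimensions

We attach the index $i$ to the data of the $i$th row. For $\alpha,\beta\in[0,1)^m$, define
$$\mathcal Q_\alpha(x)=\sum_{i=1}^m (Q_i)_{\alpha_i}(T_ix),\qquad \mathcal Q_{\alpha\beta}=\tfrac12(\mathcal Q_\alpha+\mathcal Q_\beta).$$
The following is [3, Theorem 8.1], with smaller total variation constants and with the distribution-free bound scaled by the costs. The optimality clause of that theorem is covered by Remark 6.3.

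**Theorem 7.1** *Let $\xi_1,\dots,\xi_m$ have finite means and continuous cdfs. They need not be independent.*

*(a) $\mathcal Q_\alpha$ is convex, and it is affine on each cell $\{x:k+\alpha\le Tx\le k+\alpha+\mathbf 1\}$, $k\in\mathbb Z^m$. It equals $\mathcal Q$ wherever $Tx\in\alpha+\mathbb Z^m$. The function $\mathcal Q_{\alpha\beta}$ is convex, and it is affine on each intersection of a cell for $\alpha$ with a cell for $\beta$.*

*(b) With the discrete random variables $\psi_i=\lceil\xi_i\rceil_{\alpha_i}-B_i$,*
$$\mathcal Q_\alpha(x)=\sum_{i=1}^m\Big(q_i^+\,\mathbb E(\psi_i-T_ix)^++q_i^-\,\mathbb E(\psi_i-T_ix)^-+\frac{q_i^+q_i^-}{q_i}\Big).$$
*The same formula gives $\mathcal Q_{\alpha\beta}$ if, in the definition of $\psi_i$, an independent fair coin chooses between $\alpha_i$ and $\beta_i$.*

*(c) $\|\mathcal Q_\alpha-\mathcal Q\|_\infty\le\sum_i\max\{q_i^+,q_i^-\}$.*

*(d) If each $\xi_i$ has a density $f_i$ of bounded variation, then*
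$$\|\mathcal Q_\alpha-\mathcal Q\|_\infty\le\frac18\sum_{i=1}^m q_i\,|\Delta|f_i.$$
*If in addition $|\alpha_i-\beta_i|=1/2$ for all $i$, then*
$$\|\mathcal Q_{\alpha\beta}-\mathcal Q\|_\infty\le\frac3{32}\sum_{i=1}^m q_i\,|\Delta|f_i.$$

PROOF. Apply Lemma 5.1, Theorem 6.1 and Corollary 6.1 to row $i$ at $z=T_ix$, and sum over $i$. The assertions on $\mathcal Q_{\alpha\beta}$ in (a) and (b) follow by averaging. ∎

## 8 Concluding remarks

Both main proofs use finite differences where [3] uses series of density values. For the characterization, the unit difference of $g$ determines $F$, and convexity itself supplies the regularity needed to produce the cdf $G$. For the error bound, the interpolation error of $F$ is an average of differences of $f$, and the integer translates of such a difference involve non-overlapping intervals. This is why the first proof needs only a finite mean, and the second only a finite mean and a density of bounded variation.
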